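# A WATERBED LAW FOR ADAPTIVE FILTERS: THE SHARP $\mathcal H^2/\mathcal H^\infty$ TRADEOFF ON ARBITRARY INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among linear adaptive filters, recursive least squares (RLS) has the smallest average error and least mean squares (LMS) has the smallest worst-case energy gain. We determine the tradeoff between these criteria with no statistical assumption on the input. Every linear filter with energy gain $\gamma^2\in(1,4]$ has average loss at least an explicit constant $\kappa(\gamma)$ times a log-determinant of the input. A feedback network of RLS recursions attains this bound to leading order. At unit gain the log-determinant degenerates into the input energy, and for small step sizes the optimal filter has $8/\pi^2$ times the loss of LMS. We also show that the gains of RLS follow a universal limiting distribution. The proofs assign a scalar transfer function to an arbitrary time-varying filter.

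***Index Terms***— Adaptive filtering, mixed $\mathcal H^2/\mathcal H^\infty$ estimation, fundamental limits

## 1. INTRODUCTION

An adaptive filter receives inputs $x_i\in\mathbb R^d$ and predicts a value $m_i$ before it sees the output $y_i=u^\top x_i+v_i$. Let $\mathcal A^{(N)}=\sum_{i\le N}(m_i-u^\top x_i)^2$ be its *a priori* loss and $\mathcal V^{(N)}=\sum_{i\le N}v_i^2$ the noise energy. Fix $a>0$. The filter has *level* $\gamma$ if

$$\mathcal A^{(N)}\le\gamma^2\left(\mathcal V^{(N)}+\|u\|^2/a\right)\quad\text{for all }u\text{ and }v. \tag{1}$$

LMS with step size $a\le1/\max_i\|x_i\|^2$ has level one [2], but its loss in white noise grows like the input energy. The loss of RLS in white noise grows only like a log-determinant of the input [3], but the $\mathcal H^\infty$ bounds for RLS carry a factor of at least four [4]. Crammer, Kulesza and Dredze [1] sought bounds that are additive and that improve on structured inputs such as speech. They obtained a log-determinant bound on the regret, whose leading coefficient was later improved by modifying the algorithm [5]. Their bound on $\mathcal A^{(N)}$ still has a factor above four. This leaves two questions. Can input structure reduce that factor? If not, what does a filter have to pay to reduce it?

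The second question is a mixed $\mathcal H^2/\mathcal H^\infty$ problem. Hassibi and Kailath [6] raised it for adaptive filtering and gave a nonlinear recursion that optimizes one round at a time. Linear designs usually minimize an upper bound on the average loss [7], and in time-invariant control the true optimum can have infinite order [8]. Analogues of Bode's integral exist for time-varying feedback loops [9]. We know of no earlier formula for the optimal tradeoff in adaptive filtering.

We answer both questions. Our main result is that, on every input, every linear filter of level $\gamma\in(1,2]$ has average loss at least

$$\Phi(\gamma)=\kappa(\gamma)\,\log\det\Big(I+(1-\gamma^{-2})\,a\sum_{i\le N}x_ix_i^\top\Big), \tag{2}$$

and that an explicit online filter attains (2) to leading order. The coefficient is given through a parameter $\omega\in(0,\pi]$:

$$\log\gamma=\frac1{2\pi}\int_0^\omega\theta\cot\frac\theta2\,d\theta,\qquad \kappa(\gamma)=\gamma^2\,\frac{\omega+\sin\omega}{2\pi(1-\cos\omega)}. \tag{3}$$

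Thus $\kappa(2)=1$. As $\gamma\downarrow1$ we have $\kappa\sim2/(\pi^2\log\gamma)$, so (2) tends to

$$\Phi(1)=\frac{4a}{\pi^2}\sum_{i\le N}\|x_i\|^2 .$$

We first show that the factor four is unavoidable for RLS, whatever the input structure. We then prove the lower bound (2) and construct the matching filter. Finally, for inputs of constant norm, we compute the optimum at level one to within an additive $d$.

## 2. RECURSIVE LEAST-SQUARES AS AN OPERATOR

Let $X$ be the $N\times d$ matrix with rows $x_i^\top$. RLS with parameter $b>0$ starts from $w_0=0$ and $P_0=bI$. It sets $\chi_i=x_i^\top P_{i-1}x_i$ and updates

$$P_i=P_{i-1}-\frac{P_{i-1}x_ix_i^\top P_{i-1}}{1+\chi_i},\qquad w_i=w_{i-1}+P_ix_i\,(y_i-w_{i-1}^\top x_i).$$

The variant of [1] with learning rate $r$ corresponds to $b=a/r$.

The residuals $y_i-w_{i-1}^\top x_i$ form the vector $Ly$, where $L$ is unit lower triangular. If $y$ has covariance $I+bXX^\top$, they are its innovations, so they are uncorrelated with variances $1+\chi_i$ [10]. Put $\alpha_i=(1+\chi_i)^{-1/2}$ and $W=\operatorname{diag}(\alpha_i)L$. Then

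$$W(I+bXX^\top)W^\top=I,\qquad W^\top W=(I+bXX^\top)^{-1}. \tag{4}$$

So $W$ is a lower triangular contraction with diagonal entries $\alpha_i$, and it is isometric on $\ker X^\top$. Define

$$\Lambda=\log\det(I+bX^\top X)=\sum_i\log(1+\chi_i),\qquad\Gamma=\sum_i(\alpha_i^{-1}-\alpha_i).$$

We will use two estimates:

$$\Lambda\le\Gamma\le\Lambda+\tfrac12\sum_i\chi_i^2,\qquad\sum_i\frac{\chi_i^2}{1+\chi_i}\le b\max_i\|x_i\|^2\,\min(d,\Lambda). \tag{5}$$

The first holds term by term. For the second, use $\chi_i^2\le\|x_i\|^2\|P_{i-1}x_i\|^2$ and

$$\sum_i\frac{\|P_{i-1}x_i\|^2}{1+\chi_i}=\operatorname{tr}(P_0-P_N)=b\sum_k\frac{\lambda_k}{1+\lambda_k},$$

where $\lambda_k$ are the eigenvalues of $bX^\top X$.

## 3. ANALYSIS

A *linear filter* is a map $m=Ty$ with $T$ real and strictly lower triangular. The matrix $T$ may depend on the inputs in any way. We call the filter *online* if row $i$ depends only on $x_1,\dots,x_i$. Its error is $Tv-(I-T)Xu$. Define

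$$\mathcal E(T)=TT^\top+a(I-T)XX^\top(I-T)^\top,\qquad\mathcal M(T)=\operatorname{tr}\mathcal E(T).$$

The filter has level $\gamma$ exactly when $\mathcal E(T)\preceq\gamma^2I$. The *average loss* $\mathcal M(T)$ is the mean of $\mathcal A^{(N)}$ when $u$ and $v$ are independent and centered, with covariances $aI$ and $I$. It is also the mean of the regret $\sum_i(m_i-y_i)^2-\mathcal V^{(N)}$. The second term of $\mathcal E(T)$ has rank at most $d$, so at level $\gamma$

$$\|T\|_F^2\le\mathcal M(T)\le\|T\|_F^2+\gamma^2d. \tag{6}$$

Let $\mathcal M^*(\gamma)$ be the least average loss of a linear filter of level $\gamma$.

We assume throughout that $x_i\ne0$, which loses nothing. Our filters can skip a round with $x_i=0$ and predict zero. Conversely, deleting row and column $i$ from any $T$ increases neither its level nor its average loss.

We write $\mathrm j=\sqrt{-1}$, and $\oint$ denotes the mean over the unit circle. The letters $c,C$ denote positive absolute constants. We use standard facts about Poisson integrals and outer functions [11].

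The first lemma provides a frequency domain for any input. Part (a) is a matrix form of Aleksandrov's averaging of Clark's unitary perturbations [12], and part (b) contains von Neumann's inequality. Part (c) follows the viewpoint of Arveson's subdiagonal algebras [13].

**Lemma 1** *Let $W$ be a real lower triangular contraction with diagonal entries $\alpha_i\in[0,1)$, and let*

$$\mu(z)=\sum_i\frac{1-\alpha_i^2}{|1-\alpha_iz|^2},\qquad|z|=1.$$

*There is a rational matrix function $U(\xi)$, analytic and contractive on the closed unit disk and unitary on the circle, such that $U(0)=W$ and $U(\xi)y=Wy$ whenever $\|Wy\|=\|y\|$. It has the following properties.*

*(a) $\oint\operatorname{tr}\varphi(U)=\oint\varphi\mu$ for every bounded Borel function $\varphi$ on the circle.*

*(b) Let $h$ be analytic in the open disk. If $h$ is bounded, then $\|h(W)\|\le\sup|h|$ and $\|h(W)\|_F^2\le\oint|h|^2\mu$. If $\operatorname{Re}h\ge0$, then $h(W)+h(W)^*\succeq0$.*

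*(c) Let $\hat T(\xi)$ be analytic on the closed disk, with $\|\hat T\|\le\gamma$ and $\hat T(0)$ strictly lower triangular. There is a scalar function $\phi$ with $|\phi|\le\gamma$ such that*

$$\oint|\phi|^2\mu\le\oint\|\hat T\|_F^2,\qquad\oint\phi\,\varphi\,\mu=\oint\operatorname{tr}\big(\hat T\varphi(U)\big)\ \text{ for all bounded }\varphi.$$

*Moreover, $\phi\mu$ extends to a bounded analytic function that vanishes at $0$.*

**Proof:** Take a singular value decomposition $W=O_1\operatorname{diag}(s_k)O_2^\top$ and set

$$U(\xi)=O_1\operatorname{diag}\Big(\frac{s_k+\xi}{1+s_k\xi}\Big)O_2^\top,$$

reading the fraction as $1$ when $s_k=1$. The properties listed before (a) are immediate.

Both sides of (a) define positive measures on the circle. For $k\ge0$, the mean value property gives

$$\oint\operatorname{tr}U^k=\operatorname{tr}W^k=\sum_i\alpha_i^k=\oint z^k\mu.$$

The measures have the same moments, so they coincide.

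For (b), write $h(rW)=\oint h(rU)$ with $r<1$. Apply convexity and (a), and let $r\uparrow1$.

For (c), part (a) shows that $\varphi\mapsto\varphi(U)$ embeds $L^2(\mu)$ isometrically in the space of matrix functions with inner product $\oint\operatorname{tr}(F_1F_2^*)$. Let $\phi(U)$ be the orthogonal projection of $\hat T$ onto the image. This gives both displayed relations. The duality between the operator and trace norms gives $|\oint\phi\varphi\mu|\le\gamma\oint|\varphi|\mu$, so $|\phi|\le\gamma$. Finally, $\oint z^k\phi\mu=\operatorname{tr}(\hat T(0)W^k)=0$ for every $k\ge0$. ∎

On the circle $|1-\alpha z|^2=(1-\alpha)^2+\alpha|1-z|^2$. For the RLS matrix $W$ this gives

$$|1-z|^2\mu(z)\le\Gamma. \tag{7}$$

### 3.1. First Bound: The Gains of RLS

Run RLS with $b=a$, and let $n_N(B)$ be the number of eigenvalues of its matrix $\mathcal E$ that exceed $B$. This is the largest dimension of a space of disturbances $(u,v)$ whose nonzero elements all violate (1) with $\gamma^2=B$.

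**Theorem 2** *For every bounded sequence $x_1,x_2,\ldots\in\mathbb R^d$ with $\sum_i\|x_i\|^2=\infty$, and every $B>0$,*

$$\lim_{N\to\infty}\frac{n_N(B)}{\log\det(I+aX^\top X)}=\frac1{2\pi}\sqrt{(4/B-1)_+}\ .$$

**Proof:** Here $\Lambda\to\infty$, and (5) shows that $\chi_i\to0$. Fix $0<\delta<s=\sqrt B$, and let $k<\infty$ be the number of rounds with $\chi_i>\delta$.

Let $D=\operatorname{diag}(1+\chi_i)$. Since $T=I-L$, (4) gives $\mathcal E=I+D-L-L^\top$. If $X^\top y=0$, then $Uy=Wy$ has the same norm as $y$. Since $L=D^{1/2}W$, it follows that

$$y^*\mathcal Ey=\|(D^{1/2}-U)y\|^2 .$$

If also $y_i=0$ whenever $\chi_i>\delta$, then $(y^*\mathcal Ey)^{1/2}$ is within $\delta\|y\|$ of $\|(I-U)y\|$. These conditions define a subspace of codimension at most $d+k$. Apply the min–max principle at each point of the circle and average using Lemma 1(a):

$$\bar n(s+\delta)-d-k\le n_N(B)\le\bar n(s-\delta)+d+k,$$

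where

$$\bar n(s)=\oint\mathbf 1_{\{|1-z|>s\}}\,\mu=\frac2\pi\sum_i\arctan\Big(\frac{1-\alpha_i}{1+\alpha_i}\sqrt{(4/s^2-1)_+}\Big).$$

As $\chi_i\to0$, we have $(1-\alpha_i)/(1+\alpha_i)\sim\frac14\log(1+\chi_i)$. Divide by $\Lambda$, let $N\to\infty$, and then let $\delta\downarrow0$. ∎

For a constant input, the number four is the constant in Hardy's inequality, and the circle $|1-z|$ traces is familiar from the theory of the Cesàro operator [14]. Theorem 2 shows that all inputs behave in this way. Structure changes the number of harmful disturbance directions, but not the limiting distribution of their gains. In particular, the additive bound $\mathcal A^{(N)}\le\mathcal V^{(N)}+\|u\|^2/a$ fails for RLS on a space of dimension about $\frac{\sqrt3}{2\pi}\Lambda$.

### 3.2. Second Bound: All Filters

Let $1<\gamma\le2$ and $\nu=\gamma^2-1$. In this subsection and the next, RLS is run with $b=a\nu/\gamma^2$, so that $\Phi(\gamma)=\kappa(\gamma)\Lambda$.

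We reduce the design problem to a scalar one. Call a bounded analytic function $g$ on the disk *admissible* if $g(0)=1$ and $|(1-z)g(z)|\le\gamma$. With $\omega$ as in (3), put $\tau=2\sin(\omega/2)$ and

$$h(z)=\oint\frac{\zeta+z}{\zeta-z}\log^+\frac\tau{|1-\zeta|},\qquad f=\gamma e^{-h},\qquad g_*=\frac f{1-z}, \tag{8}$$

where the mean is taken over $\zeta$.

**Lemma 3** *The minimum of $\oint|g|^2$ over admissible $g$ is $\kappa(\gamma)$, and $g_*$ attains it.*

**Proof:** Integration by parts in (3) gives $h(0)=\log\gamma$. So $g_*$ is outer with $g_*(0)=1$, and its modulus on the circle is

$$G(z)=\gamma/\max(\tau,|1-z|).$$

Hence $g_*$ is admissible and $\oint\log G=0$. Direct integration gives $\oint G^2=\kappa(\gamma)$.

The function $t^2-2(\gamma/\tau)^2\log t$ is minimized over $0<t\le\gamma/|1-z|$ at $t=G(z)$. For admissible $g$, it follows that

$$\oint|g|^2\ge\kappa(\gamma)+2(\gamma/\tau)^2\oint\log|g|.$$

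Jensen's inequality gives $\oint\log|g|\ge\log|g(0)|=0$. ∎

The last step is the classical waterbed effect: lowering $|g|$ on one arc raises it elsewhere.

The next lemma expresses the standard parametrization of $\mathcal H^\infty$ estimators [15] in terms of $W$. Let

$$\psi(z)=\gamma\,\frac{1-\gamma z}{\gamma-z}=1-\frac{\nu z}{\gamma-z}=\gamma^2-\frac{\gamma\nu}{\gamma-z},\qquad\psi^{-1}(t)=\frac{\gamma(1-t)}{\gamma^2-t}.$$

This function maps the unit disk onto the disk of radius $\gamma$, with $\psi(0)=1$ and $\psi(1/\gamma)=0$.

**Lemma 4** *The linear filters are the matrices $T=\psi(QW)$ with $Q$ real and lower triangular and $Q_{ii}=1/(\gamma\alpha_i)$. With $R=(\gamma I-QW)^{-1}$,*

$$\gamma^2I-\mathcal E(T)=\gamma^2\nu\,R(I-QQ^\top)R^\top. \tag{9}$$

*Thus $T$ has level $\gamma$ if and only if $\|Q\|\le1$.*

**Proof:** The map $\psi$ is a bijection from lower triangular matrices with diagonal $1/\gamma$ to strictly lower triangular matrices. This proves the first claim. For any complex $V$ for which $R=(\gamma I-V)^{-1}$ exists, expansion gives

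$$\gamma^2I-\psi(V)\psi(V)^*=\gamma^2\nu\,R(I-VV^*)R^*. \tag{10}$$

Take $V=QW$. Since $I-T=\nu RQW$, (4) gives

$$a(I-T)XX^\top(I-T)^\top=\gamma^2\nu\,R(QQ^\top-VV^\top)R^\top.$$

Subtract this from (10). ∎

We can now prove the main lower bound.

**Theorem 5** *For every $N$, every $d$, every input and every $\gamma\in[1,2]$, each linear filter $T$ of level $\gamma$ satisfies*

$$\mathcal M(T)\ge\Phi(\gamma).$$

**Proof:** First let $\gamma>1$, and write $T=\psi(QW)$ with $\|Q\|\le1$. We replace $W$ by its unitary extension:

$$\hat T(\xi)=\psi(QU(\xi)),\qquad\hat R(\xi)=(\gamma I-QU(\xi))^{-1}.$$

Both functions are analytic on the closed disk, and $\hat T(0)=T$. On the circle, (10) becomes

$$\gamma^2I-\hat T\hat T^*=\gamma^2\nu\,\hat R(I-QQ^\top)\hat R^*.$$

So $\|\hat T\|\le\gamma$. The trace of the right side is convex in $\hat R$, and $\oint\hat R=R$. Comparison with (9) therefore gives

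$$\oint\|\hat T\|_F^2\le\mathcal M(T). \tag{11}$$

Let $\phi$ be the function given by Lemma 1(c). On the circle $\hat TU^*=U^*-\nu\hat RQ$, and $R_{ii}=\gamma/\nu$. Hence the coefficient of $z$ in $\phi\mu$ is

$$\oint\operatorname{tr}(\hat TU^*)=\operatorname{tr}W-\nu\operatorname{tr}(RQ)=\sum_i(\alpha_i-\alpha_i^{-1})=-\Gamma.$$

It follows that

$$g=-\frac{(1-z)\,\phi\mu}{\Gamma z}$$

is bounded and analytic, with $g(0)=1$. By (7), on the circle

$$|(1-z)g|\le|\phi|\le\gamma,\qquad\Gamma|g|^2\le|\phi|^2\mu.$$

So $g$ is admissible. Combining (11), Lemma 1(c), Lemma 3 and (5),

$$\mathcal M(T)\ge\oint|\phi|^2\mu\ge\Gamma\oint|g|^2\ge\kappa(\gamma)\Lambda.$$

A filter of level one has every level $\gamma>1$, so letting $\gamma\downarrow1$ proves the remaining case. ∎

The bound has no error term and no explicit dependence on $d$. Since $aXX^\top$ can be any covariance matrix, it also applies to one-step prediction of any signal in white noise, including time-varying state-space models.

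For a linear filter, (1) also limits the effect of a disturbance added to existing data. Nonlinear filters with this property cannot do better.

**Corollary 6** *Let $m_i(y)$ be any function of $y_1,\dots,y_{i-1}$, and suppose that for all $y,u,v$,*

$$\|m(y+Xu+v)-m(y)-Xu\|^2\le\gamma^2(\|v\|^2+\|u\|^2/a).$$

*If $u\sim\mathcal N(0,aI)$ and $v\sim\mathcal N(0,I)$ are independent, then $\mathbb E\mathcal A^{(N)}\ge\mathcal M^*(\gamma)$.*

**Proof:** The map $m$ is Lipschitz, and its Jacobian is almost everywhere a linear filter of level $\gamma$. By convexity, so is the mean Jacobian $T$. Gaussian integration by parts gives $\mathbb E[mv^\top]=T$ and $\mathbb E[mu^\top]=aTX$. Thus $m-Ty$ is orthogonal to all linear functions of $(u,v)$, and $\mathbb E\|m-Xu\|^2\ge\mathbb E\|Ty-Xu\|^2=\mathcal M(T)$. ∎

### 3.3. Third Bound: A Matching Filter

Lemma 3 suggests the filter $f(W)$. Combining repeated copies of one filter is familiar from time-invariant filter sharpening [16]. However, $f(W)$ has a nonzero diagonal, so it uses $y_i$ to predict $y_i$. We must remove the diagonal without raising the level.

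Define

$$q(z)=\psi^{-1}(f(z))/z.$$

Schwarz's lemma gives $|q|\le1$, and $f(W)=\psi(q(W)W)$. Both $f$ and $q$ have real Taylor coefficients. By (3), the quantities $\omega$, $\tau$, $\log\gamma$, $\gamma-1$, $\nu$ and $1/\kappa$ are within absolute constant factors of one another.

**Lemma 7** *On the unit disk, $|1-q|\le C(\gamma-1)$.*

**Proof:** By symmetry and the maximum principle, it suffices to consider $z=e^{\mathrm j\theta}$ with $0<\theta<\pi$. Put $t=\min(1,\tau/|1-z|)$. From the definitions,

$$z(1-q)=\frac{(\gamma-1)(1+z)-(\gamma-z)(1-e^{-h})}{\gamma-e^{-h}}.$$

We first show that the numerator is $O(\tau t)$. If $|1-z|\le2\tau$, this follows from $|e^{-h}|\le1$. Otherwise, on the support $|1-\zeta|\le\tau$ of the integrand in (8),

$$\Big|\frac{\zeta+z}{\zeta-z}-\frac{1+z}{1-z}\Big|\le\frac{4\tau}{|1-z|^2}.$$

Thus $h=O(t)$ and

$$1-e^{-h}=\frac{1+z}{1-z}\log\gamma+O(t^2).$$

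The numerator is then $(\gamma-1-\log\gamma)(1+z)+O(\tau t)=O(\tau t)$.

It remains to show that the denominator has modulus at least $ct$. On the circle,

$$\operatorname{Re}h=\int_0^\omega\tfrac12\cot(s/2)\,\mathbf 1_{\{|\theta|<s\}}\,ds.$$

Taking harmonic conjugates gives

$$\operatorname{Im}h=\frac1{2\pi}\int_0^\omega\cot\frac s2\,\log\left|\frac{\tan(\theta/2)+\tan(s/2)}{\tan(\theta/2)-\tan(s/2)}\right|ds.$$

The integrand is nonnegative, and for $\omega=\pi$ we have $e^{-h}=(1-z)/2$. Hence $0\le\operatorname{Im}h\le\pi/2$. Restricting the integral to $s<\theta$ and using $\log\frac{1+x}{1-x}\ge2x$ gives

$$\operatorname{Im}h\ge\tfrac1\pi\min(\theta,\omega)\cot(\theta/2).$$

So $\eta=h+\log\gamma$ satisfies $|\eta|\ge ct$, by its imaginary part if $\theta\le\pi/2$ and by its real part otherwise. On the half-strip $\operatorname{Re}\eta\ge0$, $|\operatorname{Im}\eta|\le\pi/2$, we have $|1-e^{-\eta}|\ge c\min(1,|\eta|)$. Since the denominator equals $\gamma(1-e^{-\eta})$, the claim follows. ∎

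> **Parameters:** level $\gamma\in(1,2]$ and $a>0$
>
> **Initialize:** $P_0=(1-\gamma^{-2})aI$
>
> **For** $i=1,2,\ldots$
>
> - Receive $x_i$. Obtain $\alpha_i$ and row $i$ of $W$ from the RLS recursion.
> - Set $\delta_i=\sqrt{\dfrac{1-1/(\gamma\alpha_i)}{1-q(\alpha_i)}}$ and $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_i)$.
> - Form row $i$ of $QW$, where $Q=\Delta q(W)\Delta+I-\Delta^2$.
> - Predict $m_i=-\dfrac{\gamma^3}{\gamma^2-1}\displaystyle\sum_{k<i}(QW)_{ik}\,(y_k-m_k/\gamma^2)$, then receive $y_i$.
>
> **Fig. 1.** The shaped RLS filter.

**Theorem 8** *Let $\gamma\in[1,2]$ and $\rho=a\max_i\|x_i\|^2\le\gamma^2$. There is an online linear filter $T$ of level $\gamma$ with*

$$\mathcal M(T)\le(1+C\epsilon)\,\Phi(\gamma)+\gamma^2d,$$

*where $\epsilon^2=\rho\min(1,d/\Lambda)$ for $\gamma>1$ and $\epsilon^2=\rho$ for $\gamma=1$. It is the filter of Fig. 1 when $\gamma>1$, and the limit of that filter when $\gamma=1$.*

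**Proof:** Let $\gamma>1$. We check the level first.

Since $\chi_i\le b\|x_i\|^2\le\nu$, we have $\gamma\alpha_i\ge1$. Since $f(\alpha_i)>0$ and $\psi$ decreases on $[-1,1]$, we have $q(\alpha_i)<1/(\gamma\alpha_i)$. So $0\le\delta_i\le1$. The matrix $Q$ is the compression of $q(W)\oplus I$ by the isometry $y\mapsto(\Delta y,(I-\Delta^2)^{1/2}y)$, and hence is a contraction. It is lower triangular with diagonal $1/(\gamma\alpha_i)$. By Lemma 4, $T=\psi(QW)$ is a linear filter of level $\gamma$.

The equation $m=Ty$ rearranges to $\nu m=\gamma^2(I-\gamma QW)(y-m/\gamma^2)$, which is the rule in Fig. 1. The filter is online because all the matrices are lower triangular.

Next we compare $T$ with $f(W)$. With $E=I-q(W)$, we have $Q-q(W)=E-\Delta E\Delta$. The resolvent identity and Lemmas 1(b) and 7 give

$$\|T-f(W)\|_F\le\frac{\gamma\nu}{(\gamma-1)^2}\cdot2\|E\|\,\|I-\Delta\|_F\le C\|I-\Delta\|_F.$$

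We claim that $1-\delta_i\le C\chi_i/\nu$. This is trivial unless $\chi_i/\nu$ is below a small absolute constant. In general $f(\alpha_i)\le(1-\alpha_i)\gamma/\tau\le C\chi_i/\nu$, so in that case $f(\alpha_i)\le\frac12$ and $\gamma\alpha_i-1\ge\nu/6$. Then

$$1-\delta_i\le1-\delta_i^2\le\frac{1/(\gamma\alpha_i)-q(\alpha_i)}{1-1/(\gamma\alpha_i)}=\frac{\nu f(\alpha_i)}{(\gamma^2-f(\alpha_i))(\gamma\alpha_i-1)}\le\frac{C\chi_i}\nu.$$

By (5), $\sum_i\chi_i^2\le\nu\epsilon^2\Lambda$. Therefore

$$\|T-f(W)\|_F^2\le C\epsilon^2\Lambda/\nu\le C\epsilon^2\Phi(\gamma).$$

Lemma 1(b), (7) and (5) also give

$$\|f(W)\|_F^2\le\oint|g_*|^2|1-z|^2\mu\le\kappa\Gamma\le(1+\tfrac32\epsilon^2)\,\Phi(\gamma).$$

Since $\epsilon\le2$, the triangle inequality and (6) prove the bound.

Finally, let $\rho\le1$ and $\gamma\downarrow1$. By (4), $(I-W)/\nu$ tends to the lower triangular matrix $\Omega$ with $\Omega+\Omega^\top=aXX^\top$. Also $\nu/\omega\to2/\pi$. Substituting $\zeta=e^{\mathrm j\omega s}$ in (8) gives

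$$h(W)\to\frac1\pi\int_{-1}^1\Big(\mathrm jsI+\frac2\pi\Omega\Big)^{-1}\log\frac1{|s|}\,ds.$$

So $f(W)$ converges to a matrix with diagonal entries in $(0,1)$. Now use the identity $\gamma V^{-1}=I+\nu(I-\psi(V))^{-1}$. With $V=q(W)W$, it shows that $E/\nu$ converges to a matrix with positive diagonal. Hence $\Delta$ and $(I-Q)/\nu=\Delta E\Delta/\nu$ converge. With $V=QW$, the same identity shows that $T$ converges. The limit is online, has level one, and inherits the loss bound. ∎

The condition $\rho\le\gamma^2$ is needed for any filter of level $\gamma$ to exist when $x_1$ has the largest norm. Theorems 5 and 8 together identify the tradeoff.

**Corollary 9** *Fix $1<\gamma\le2$ and any input sequence in $\mathbb R^d$ with $a\sup_i\|x_i\|^2\le\gamma^2$ and $\sum_i\|x_i\|^2=\infty$. Then*

$$\lim_{N\to\infty}\frac{\mathcal M^*(\gamma)}{\log\det(I+aX^\top X)}=\kappa(\gamma),$$

*and the filter of Fig. 1 attains this limit.*

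**Proof:** We have $\Lambda\to\infty$, so $\epsilon\to0$. The denominator differs from $\Lambda$ by at most $d\log(\gamma^2/\nu)$. ∎

The unconstrained optimum, RLS, has loss $\sum_i\chi_i$ and hence coefficient one. By Lemma 3, $\kappa>1$ unless $g\equiv1$ is admissible, which requires $\gamma\ge2$. So an energy gain of four is necessary for every asymptotically efficient linear filter.

The limit can be approached with finite memory. For fixed $\gamma>1$, the proof of Theorem 8 applies to any admissible real rational $g$ with no zeros or poles in the closed disk. Use $|1-q|\le2$ in place of Lemma 7, and let the constants depend on $g$ and $\gamma$. The resulting coefficient is at most $\oint|g|^2$.

Since $\log G$ is Lipschitz, $g_*$ is continuous and zero-free on the closed disk. Fejér means of the optimizer for a slightly smaller level therefore give admissible polynomials whose coefficients approach $\kappa(\gamma)$. For a polynomial of degree $k$, the filter is a network of $O(k)$ copies of RLS that share the matrix $P_i$. It takes $O(d^2+kd)$ operations per round.

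### 3.4. Fourth Bound: Unit Gain at Any Step Size

At level one, Theorem 8 is sharp only for small $\rho$. For inputs of constant norm, such as a binary signal in a tapped delay line, this restriction can be removed.

**Theorem 10** *Suppose that $a\|x_i\|^2=\rho\in(0,1]$ for all $i$. Define $\vartheta\in(0,\pi/2]$ by $1/\rho=1/2+(\vartheta+\cot\vartheta)/\pi$. Then*

$$0\le\mathcal M^*(1)-\frac{2\vartheta+\sin2\vartheta}\pi\,N\le d,$$

*and an online filter meets the upper bound.*

**Proof:** Take $\Omega$ as above. For a filter $T$, put $S=I-T$ and $H=S^{-1}-\Omega$. Then

$$I-\mathcal E(T)=S(H+H^\top-I)S^\top,$$

so $T$ has level one exactly when $H+H^\top\succeq I$.

The matrix $A=(2\Omega-\rho I)(2\Omega+\rho I)^{-1}$ is the normalized LMS filter. It is a strictly lower triangular contraction, and $\Omega=\sigma(A)$ with $\sigma(z)=\frac\rho2\frac{1+z}{1-z}$. We apply Lemma 1 to $A$, for which $\mu\equiv N$. Let $t_*(z)=\min(1,2\sin\vartheta/|1-z|)$. Direct integration gives

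$$\oint t_*^2=\frac{2\vartheta+\sin2\vartheta}\pi,\qquad1+2\oint\frac{\log(1/t_*)}{|1-z|^2}=\frac1\rho. \tag{12}$$

For the upper bound, let $F$ be $z$ times the outer function with modulus $t_*$ that is positive at $0$. Then $F$ is analytic at $1$, with $F(1)=1$ and, by (12), $F'(1)=1/\rho$. The function $(1-F)^{-1}-\frac12$ has nonnegative real part, and its Herglotz measure has an atom of mass $\rho/2$ at $1$. Subtracting $\sigma$ removes that atom and leaves the real part nonnegative. By Lemma 1(b), the online filter $T=F(A)$ has level one and $\|T\|_F^2\le N\oint t_*^2$. Now apply (6).

For the lower bound, let $T$ have level one, and set

$$\hat\Omega=\sigma(U),\qquad\hat S=(H+\hat\Omega)^{-1},\qquad\hat T=I-\hat S.$$

Apart from finitely many poles, $\hat\Omega$ has nonnegative Hermitian part in the disk and is skew-Hermitian on the circle. So $\hat S$ is rational and bounded by $2$, and hence analytic on the closed disk. On the circle,

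$$I-\hat T\hat T^*=\hat S(H+H^\top-I)\hat S^*.$$

As in Theorem 5, this gives $\|\hat T\|\le1$ and (11). Lemma 1(c) then gives an analytic $\phi$ with $\phi(0)=0$, $|\phi|\le1$ and $N\oint|\phi|^2\le\mathcal M(T)$.

Put $\Pi=\hat\Omega\hat S=I-H\hat S$ and $K=\Pi H=(I-\Pi)\hat\Omega$. Then

$$K=\Pi H\Pi^*+(I-\Pi)\hat\Omega(I-\Pi)^*,$$

so on the circle $K+K^*=\hat\Omega(\hat S+\hat S^*)\hat\Omega^*$. The function $K$ is analytic, and $\operatorname{tr}K(0)=N\frac\rho2(1-\frac\rho2)$. Take traces and average. By Lemma 1(c) and monotone convergence,

$$\oint|\sigma|^2\operatorname{Re}(1-\phi)=\tfrac\rho2\big(1-\tfrac\rho2\big).$$

Since $|\sigma|^2=\rho^2/|1-z|^2-\rho^2/4$ and $\oint\phi=0$, this says that

$$\oint\frac{\operatorname{Re}(1-\phi)}{|1-z|^2}=\frac1{2\rho}.$$

For $0<r<1$, the Poisson formula and the subharmonicity of $\log|\phi(z)/z|$ give

$$1-\operatorname{Re}\phi(r)\le\frac{1-r^2}{2\rho r},\qquad\log\frac1{|\phi(r)|}\ge\log\frac1r+\oint\frac{1-r^2}{|1-rz|^2}\log\frac1{|\phi|}.$$

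Divide by $1-r$ and let $r\uparrow1$. Fatou's lemma yields

$$1+2\oint\frac{\log(1/|\phi|)}{|1-z|^2}\le\frac1\rho.$$

The function $t^2+8\sin^2\vartheta\,\log(1/t)/|1-z|^2$ is minimized over $0<t\le1$ at $t=t_*(z)$. Averaging this inequality and using (12) gives $\oint|\phi|^2\ge\oint t_*^2$. ∎

## 4. ILLUSTRATION AND CONCLUSIONS

The table evaluates (3) at $\omega=\pi,\pi/2,\dots,\pi/16$ and compares it with the standard central $\mathcal H^\infty$ filter [15]. That filter is the case $q\equiv1/\gamma$ of Fig. 1, for which $g=\gamma^2/(\gamma^2-z)$ and $\oint|g|^2=\gamma^4/(\gamma^4-1)$. This coefficient is exact by Lemma 1(a), since the corresponding $f(U)-f(W)$ has rank at most $d$.

| Energy gain $\gamma^2$ | 4 | 2.53 | 1.63 | 1.28 | 1.13 |
|---|---|---|---|---|---|
| Optimal coefficient $\kappa$ | 1 | 1.04 | 1.33 | 2.08 | 3.67 |
| Central filter | 1.07 | 1.18 | 1.60 | 2.55 | 4.53 |

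Moderate robustness is inexpensive. Asymptotically, the energy gain can be cut from 4 to 2.53 at the cost of about 4% more average loss.

At unit gain the natural comparison is LMS with step size $a$. Let $p_i$ be its *a priori* errors. Expanding $\mathbb E\|w_i-u\|^2$ and summing gives

$$\sum_i(2-a\|x_i\|^2)\,\mathbb Ep_i^2=a\sum_i\|x_i\|^2+d-\mathbb E\|w_N-u\|^2/a.$$

For $\rho\le1$ the covariance of $w_i-u$ stays below $aI$, so the last two terms together lie in $[0,d]$. For small steps and long inputs, LMS therefore has loss about $\frac a2\sum_i\|x_i\|^2$. The optimum is $8/\pi^2\approx0.81$ times this, with the same worst-case guarantee. For constant-norm inputs with $\rho=1/2$, Theorem 10 gives a long-run loss of $0.274$ per round, against $1/3$ for LMS.

These results clarify the two goals of [1]. Above unit gain, a log-determinant captures the entire leading-order benefit of input structure. At unit gain, where (1) becomes additive, that benefit disappears. By Theorem 5 and (6), a linear filter satisfying $\mathcal A^{(N)}\le\mathcal V^{(N)}+\|u\|^2/a$ has mean regret at least $\frac{4a}{\pi^2}\sum_i\|x_i\|^2-d$ when $u=0$ and the noise consists of random signs. On inputs of nonvanishing power, no choice of $a$ makes both $1/a$ and this regret $o(\sqrt N)$.

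Two cases are not settled here. At level one with large and unequal values of $a\|x_i\|^2$, our bounds agree only up to a constant factor and the additive $d$. Also, our lower bound covers nonlinear filters only under the incremental condition of Corollary 6, and not under (1) alone.
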